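\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rv}{\rho_{\mathrm{vis}}}
\newcommand{\rh}{\rho_{\mathrm{hid}}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\Ii}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{THE PRICE OF THRESHOLD SELECTION\\ FOR THE EXTREMAL INDEX}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which rates of convergence a data-driven threshold can achieve in the estimation of the extremal index. The process has strong mixing coefficients $O(s^{-a})$ and a second-order exponent $\beta$, and both exponents are unknown. Two explicit inequalities characterize all functions $\rho(\beta,a)$ for which one estimator has the rate $n^{-\rho(\beta,a)+o(1)}$ uniformly over each class. Every such function is attained by a discrepancy method. In contrast to tail index estimation from independent data, the price of selection is in general a power of $n$. Over $\beta\ge\beta_0$, $a\ge a_0$ this price is avoidable if and only if $a_0\ge 1+1/\beta_0$. If one knows only that the class of the process admits the rate $n^{-c}$, the best exponent that can be guaranteed is $c^2/(1-c)$. For any estimator, the same loss against a deterministic threshold occurs on a single fixed process. Without a mixing rate no estimator is consistent. If uniformity is given up, one rule attains the optimal exponent of every class at each of its members.

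\medskip\noindent
\textbf{Keywords}: Extremal index; Threshold selection; Discrepancy method; Adaptive estimation; Strong mixing; Inter-exceedance times
\end{abstract}

\section{Introduction}\label{intro}
Suppose that we observe a stretch $X^n=(X_1,\dots,X_n)$ of a stationary sequence with a continuous distribution function $F$. Write $\overline F=1-F$ and $M_n=\max_{t\le n}X_t$. The number $\theta\in(0,1]$ is the extremal index of the sequence if
\[
n\overline F(u_n)\to\tau\in(0,\infty)\qquad\mbox{implies}\qquad P\{M_n\le u_n\}\to e^{-\theta\tau}
\]
(Leadbetter et al.\ 1983). It measures how strongly high values cluster.

The intervals estimator (Ferro and Segers 2003), the $K$-gaps estimator (S\"uveges and Davison 2010) and the sliding blocks estimator (Robert et al.\ 2009) all depend on a threshold $u$. In the estimator of Berghaus and B\"ucher (2018) a block size plays the same part. The limit theorems for these estimators take the tuning sequence as given, and the admissible sequences depend on the bias and on the mixing rate. Drees (2011) reduces the sensitivity to $u$ by a bias correction. Fukutome et al.\ (2015) automate the choice of $u$ by an information matrix test. Belzile and Davison (2026) give a recent survey of threshold choice.

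Markovich and Rodionov (2020) select $u$ by the discrepancy method. They equate a Cram\'er--von Mises--Smirnov statistic of the largest inter-exceedance times to a typical value of its limit law. They stress that this needs no information on the rates of the bias and of the variance. Their convergence rate rests on an assumed coupling of the inter-exceedance times with exponential variables. It is left open whether any method that lacks this information can match a threshold chosen with it.

For the tail index of independent observations the answer is essentially yes. Rules of the type introduced by Lepski (1990) lose only a power of $\ln\ln n$; see Drees and Kaufmann (1998), Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer et al.\ (2025). There the stochastic error is known to be of order $k^{-1/2}$ for $k$ exceedances. We are not aware of a corresponding result for the extremal index.

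Our aim is to settle this question at the level of the exponents of $n$. Let $\beta$ be the exponent of the bias and $a$ that of the strong mixing coefficients. We prove that one estimator can have the rate $n^{-\rho(\beta,a)+o(1)}$ on each class of a given family if and only if
\[
\rho(\beta,a)\le\frac{1}{2+(1+1/a)/\beta},\qquad
\min\{\rho(\beta,a),\rho(\beta',a')\}\le\frac{1}{(1+1/\beta)(1+1/a')}
\]
for all members $(\beta,a)$ and $(\beta',a')$ of the family. The second inequality links the bias of one class to the mixing of another. It implies that either exponent may be unknown at no cost, but in general not both.

The reason is that a plot of estimates against $u$ can be biased at both ends. Suppose that the plot shows two plateaus. The one at high thresholds may be correct, because the lower thresholds are not yet in the asymptotic range. The one at low thresholds may equally be correct, because some of the high exceedances come in clusters so long and so rare that the sample contains none. We construct pairs of processes that realize these two explanations and cannot be told apart. Conversely, we show that this is the only obstacle to adaptation. The remaining stochastic error is visible in a discrepancy between empirical distribution functions of parts of the sample.

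Rare long clusters appear in the counterexample of Smith (1988), and the use of rare events to defeat inference on a mean goes back to Bahadur and Savage (1956). The closest result on adaptation that we know is due to Liu and Gao (2019). They show that, in density estimation under arbitrary contamination, one can adapt to the smoothness or to the contamination level but not to both.

Section \ref{Sec2} contains the definitions and the known facts that we use. The results are stated in Section \ref{Sec3}: the characterization (Theorem \ref{T1} and Corollary \ref{C1}), the discrepancy method that attains it (Theorem \ref{T2}), and the case of a fixed process (Theorems \ref{T3} and \ref{T4}). Section \ref{Sec4} describes the models behind the lower bounds and draws conclusions. All proofs are given in Section \ref{Proofs}.

\section{Basic mathematical results}\label{Sec2}
The strong mixing coefficient $\alpha(s)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge s)$.

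\begin{lemma}\label{Lcov} (Ibragimov and Linnik 1971)
Let $\xi$ and $\eta$ be bounded and measurable with respect to $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge s)$, respectively. Then $|E\xi\eta-E\xi\,E\eta|\le4\alpha(s)\|\xi\|_\infty\|\eta\|_\infty$. For complex variables the same holds with $16$ in place of $4$.
\end{lemma}

For two processes $P$ and $P'$ let $d_n(P,P')$ be the total variation distance between the laws of $X^n$. An estimator is any measurable function of $X^n$.

\begin{lemma}\label{Ltwo} (Tsybakov 2009, Chapter 2)
If $|\theta-\theta'|>2\varepsilon$, then every estimator $\tth_n$ satisfies
\[
P\{|\tth_n-\theta|>\varepsilon\}+P'\{|\tth_n-\theta'|>\varepsilon\}\ge1-d_n(P,P').
\]
Moreover, $2d_n^2(P,P')$ does not exceed the Kullback--Leibler divergence of the two laws.
\end{lemma}

\begin{definition}\label{Dclass}
For $\beta,a,C>0$ the class $\cP(\beta,a,C)$ consists of the stationary sequences with a continuous $F$ and an extremal index $\theta\in(0,1]$ such that, for all integers $s,b\ge1$,
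\begin{gather}
\alpha(s)\le Cs^{-a},\label{mix}\\
\sup_u\big|P\{M_{2b}\le u\}-F(u)^{\theta b}P\{M_b\le u\}\big|\le Cb^{-\beta}.\label{bias}
\end{gather}
\end{definition}

Condition (\ref{bias}) holds whenever $\sup_u|P\{M_b\le u\}-F(u)^{\theta b}|\le Cb^{-\beta}/2$, that is, whenever the limit defining $\theta$ is approached at a polynomial rate. Its left-hand side vanishes for the ARMAX process, where $P\{M_b\le u\}=F(u)^{1+\theta(b-1)}$. The inter-exceedance time $T(u)$ satisfies $P\{M_b\le u\}=\overline F(u)E(T(u)-b)_+$. Hence (\ref{bias}) says that the long inter-exceedance times decay at the exponential rate found by Ferro and Segers (2003). We assume nothing further about cluster sizes or about the tail of $F$.

\section{Main results: the rates attainable by a data-driven threshold}\label{Sec3}
Put $L=\ln n$ and
\[
\rv(\beta,a)=\frac1{2+(1+1/a)/\beta},\qquad
\rh(\beta,a)=\frac1{(1+1/\beta)(1+1/a)},\qquad
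\rho^*=\min(\rv,\rh).
\]
The subscripts refer to long clusters that are visible in the sample and to those that are hidden from it.

\subsection{The threshold for known $\beta$ and $a$}
We index thresholds by an integer $b\ge1$. Let $p=1/(8b)$ and $k=\lfloor np\rfloor$, and take the order statistic $X_{n-k,n}$ as the threshold. A larger $b$ thus means a higher threshold. Let $T_i$ be the times between successive exceedances, where the moments $0$ and $n+1$ also count as exceedances. Define
\begin{equation}\label{est}
\hth_n(b)=\min\left\{1,\ \frac{1}{b\ln(1-p)}\,\ln\frac{\sum_i(T_i-2b)_+}{\sum_i(T_i-b)_+}\right\},
\end{equation}
and put $\hth_n(b)=1$ if a sum vanishes. The sum $\sum_i(T_i-s)_+$ counts the windows of length $s$ without an exceedance. So (\ref{est}) is a differenced form of the sliding blocks estimator of Robert et al.\ (2009).

Here and below, $K$ denotes constants that depend only on $\beta$, $a$ and $C$.

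\begin{proposition}\label{P1}
Let $\rho^*=\rho^*(\beta,a)$ and $b=\lfloor n^{\rho^*/\beta}\rfloor$. Then, for $n\ge2$,
\[
\sup_{P\in\cP(\beta,a,C)}P\big\{|\hth_n(b)-\theta|>KL^6n^{-\rho^*}\big\}\le KL^{-3}.
\]
\end{proposition}

\subsection{Attainable rates for unknown $\beta$ and $a$}
\begin{definition}
Let $\Omega\subset(0,\infty)^2$. A function $\rho:\Omega\to(0,\infty)$ is attainable on $\Omega$ if there is one sequence of estimators $\tth_n$ such that
\[
\sup_{P\in\cP(\beta,a,C)}P\big\{|\tth_n-\theta|>n^{-\rho(\beta,a)+\varepsilon}\big\}\to0,\qquad n\to\infty,
\]
for all $(\beta,a)\in\Omega$, $C>0$ and $\varepsilon>0$.
\end{definition}

\begin{theorem}\label{T1}
Let $\Omega\subset(0,\infty)^2$ be arbitrary. A function $\rho$ is attainable on $\Omega$ if and only if
\begin{gather}
\rho(\beta,a)\le\rv(\beta,a),\label{I}\\
\min\{\rho(\beta,a),\rho(\beta',a')\}\le\rh(\beta,a')\label{II}
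\end{gather}
for all $(\beta,a),(\beta',a')\in\Omega$, equal or not. Every attainable function is attained by the estimator (\ref{est}) with the threshold selected by Algorithm \ref{A1} below.
\end{theorem}

When $\Omega$ is a single point, the theorem says that the exponent $\rho^*$ of Proposition \ref{P1} is optimal. This fixes the benchmark. For larger sets it gives the exact price of not knowing the threshold.

\begin{corollary}\label{C1}
\begin{enumerate}
\item[(a)] If $\beta$ or $a$ is constant on $\Omega$, then $\rho^*$ is attainable on $\Omega$.
\item[(b)] The function $\rho^*$ is attainable on $[\beta_0,\infty)\times[a_0,\infty)$ if and only if
\[a_0\ge1+1/\beta_0.\]
\item[(c)] For $\lambda>0$, the function $\lambda\rho^*$ is attainable on $(0,\infty)\times[a_0,\infty)$ if and only if $\lambda\le a_0/(1+a_0)$.
\item[(d)] Let $0<c<1/2$. A constant $\rho>0$ is attainable on $\{(\beta,a):\rho^*(\beta,a)\ge c\}$ if and only if
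\[\rho\le c^2/(1-c).\]
\end{enumerate}
\end{corollary}

\begin{remark}
Take $c=1/3$ in (d). Each of these classes has a deterministic threshold with error $n^{-1/3+o(1)}$, yet no estimator has an exponent above $1/6$ on all of them. By (c), no polynomial mixing rate is fast enough to make the selection free for all $\beta$. Also by (c), no estimator keeps a fixed positive fraction of the optimal exponent on all classes.
\end{remark}

\subsection{The discrepancy method}
Let $\delta\in(0,1)$ be a target accuracy and let $b\le\delta n$. Put $S=\lfloor\delta n/b\rfloor$ and $m=\lfloor n/S\rfloor$, and cut the first $mS$ observations into $m$ blocks of length $S$. Let $Y_i(u)$ be the number of exceedances of $u$ in the $i$th block, $\overline Y(u)$ the mean of these numbers, and $N_u$ the number of exceedances in the whole sample. The discrepancy statistic is
\begin{equation}\label{disc}
D_n(b,\delta)=\frac bn\,\max_{u:\,N_u\le n/b}\Big(\sum_{i=1}^m\big(Y_i(u)-\overline Y(u)\big)^2\Big)^{1/2}.
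\end{equation}
Up to normalization, this is the $m$-sample Kolmogorov--Smirnov statistic of Kiefer (1959), restricted to the largest order statistics.

\begin{algorithm}\label{A1}
The input is a function $h$ on $(0,1/2]$ with $0\le h(r)\le1-2r$.
\begin{enumerate}
\item Take the grid of all $\delta=2^{-j}$ with $n^{-1/2}\le\delta\le L^{-8}$, and write each of them as $\delta=n^{-r}$. If the grid is empty, return $\hth_n(1)$.
\item For each $\delta$ find the largest $b\in\{1,2,4,\dots\}$ with $b\le n^{h(r)}$ that solves the discrepancy inequality
\begin{equation}\label{ineq}
D_n(b,\delta)\le L^3\delta.
\end{equation}
Denote it by $b(\delta)$. Put $b(\delta)=1$ if there is no solution.
\item Let $\widehat\delta$ be the smallest grid point $\delta$ such that
\[
|\hth_n(b(\delta))-\hth_n(b(\delta'))|\le2L^7\delta'\quad\mbox{for all grid points }\delta'>\delta.
\]
Return $\hth_n^{\,h}=\hth_n(b(\widehat\delta))$.
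\end{enumerate}
\end{algorithm}

Step 2 takes the highest threshold at which the visible noise is of order $\delta$. The bound $n^{h(r)}$ protects against hidden clusters. Step 3 is the method of Lepski (1990), applied to accuracies.

\begin{theorem}\label{T2}
Let $0<\rho\le\rv(\beta,a)$ and suppose that
\begin{equation}\label{hcond}
\frac r\beta\le h(r)\le\frac a{1+a}-r\qquad\mbox{for all }r\in(0,\rho].
\end{equation}
Then, for every $C>0$,
\[
\sup_{P\in\cP(\beta,a,C)}P\big\{|\hth_n^{\,h}-\theta|>6L^7n^{-\rho}\big\}=O(1/L).
\]
\end{theorem}

\subsection{A fixed process}
In Theorem \ref{T1} the unfavourable process may change with $n$. The next theorem shows that a deterministic threshold cannot be imitated even when the process is fixed.

\begin{theorem}\label{T3}
Let $\tth_n$ be any sequence of estimators.
\begin{enumerate}
\item[(a)] Let $0<c<1/2$ and $r>c^2/(1-c)$. There are a process $P$, belonging to one of the classes $\cP(\beta,a,C)$, and a deterministic sequence $b_n$ such that
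\[
P\{|\hth_n(b_n)-\theta|>n^{-c}\}\to0,\qquad
\limsup_{n\to\infty}P\{|\tth_n-\theta|>n^{-r}\}\ge2/5.
\]
\item[(b)] There is a strongly mixing stationary sequence with a continuous $F$ and an extremal index $\theta\in\{1/2,1\}$ for which $\tth_n$ does not converge to $\theta$ in probability.
\end{enumerate}
\end{theorem}

The sequence $b_n$ in (a) switches between two powers of $n$. A single power of $n$ can be imitated, although by Theorem \ref{T1} not uniformly.

\begin{theorem}\label{T4}
There is one data-driven choice $\widehat b_n$ such that
\[
P\big\{|\hth_n(\widehat b_n)-\theta|>n^{-\rho^*(\beta,a)+\varepsilon}\big\}\to0
\]
for all $\beta,a,C,\varepsilon>0$ and each fixed $P\in\cP(\beta,a,C)$.
\end{theorem}

\begin{remark}
The lower bounds hold for all estimators. They therefore cover the intervals and $K$-gaps estimators with a threshold chosen by the $\omega^2$ discrepancy, the information matrix test, a plateau search or the bootstrap. They do not contradict Markovich and Rodionov (2020), whose results are conditional on the coupling assumption.
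\end{remark}

\section{Models and conclusions}\label{Sec4}
\subsection{Models}
All lower bounds use storms of random duration, as in Schlather (2002), except that the duration may depend on the height. Let the points $(s,v)$ form a Poisson process of unit intensity on $\mathbb Z\times(0,\infty)$. Give each point an independent duration $\ell\in\{1,2,\dots\}$ with law $\pi_v$, and put
\[
X_t=\max\{1/v:\ (s,v,\ell)\mbox{ is a storm with }s\le t<s+\ell\}.
\]
Let $\mu(v)$ be the mean of $\pi_v$. We always take $\mu$ bounded and with a limit $\mu_0$ as $v\downarrow0$. Write $\Lambda(v)=\int_0^v\mu(w)\,dw$.

\begin{lemma}\label{Lstorm}
The sequence $X_t$ is stationary, $F$ is continuous, and $\theta=1/\mu_0$. Moreover,
\begin{equation}\label{stormmix}
\alpha(s)\le\int_0^\infty\sum_\ell(\ell-s)_+\,\pi_v(\ell)\,dv.
\end{equation}
If $|\Lambda(v)-\mu_0v|\le C_1v^{1+\beta}$ for all $v>0$, then (\ref{bias}) holds with a constant that depends only on $C_1$ and $\beta$.
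\end{lemma}

\begin{remark}
The law of the exceedance times of the threshold $1/v$ depends only on $\overline\pi=v^{-1}\int_0^v\pi_w\,dw$. It is the same as in the model with $\pi_w\equiv\overline\pi$, for which the left-hand side of (\ref{bias}) is zero. So a fit of the inter-exceedance times at one threshold cannot detect the bias $v/\Lambda(v)-\theta$, even if all durations are $1$ or $2$. For this reason Algorithm \ref{A1} uses its discrepancy only to control the stochastic error.
\end{remark}

\subsection{Conclusions and practical recommendations}
A uniform guarantee requires some prior commitment, and Algorithm \ref{A1} makes it through $h$. If one is prepared to assume $a\ge a_0$, a natural choice is
\[
h(r)=\Big(\min\Big\{1-2r,\ \frac{a_0}{1+a_0}-r\Big\}\Big)_+.
\]
It asks that the number of exceedances used for accuracy $\delta$ be at least of order $\max\{\delta^{-2},\ \delta^{-1}n^{1/(1+a_0)}\}$. By Theorem \ref{T2} it gives the exponent $\min\{\rv(\beta,a),\rh(\beta,a_0)\}$ for all $\beta>0$ and $a\ge a_0$. This exponent is optimal whenever $a_0\ge1+1/\beta$, and it is always at least the fraction $a_0/(1+a_0)$ of the optimal one.

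Our results concern exponents. The powers of $L$ were chosen to keep the proofs short and would have to be recalibrated for samples of realistic size. We have not determined the exact logarithmic factors. Nor do we claim that the intervals estimator can replace (\ref{est}) in the upper bounds.

\section{Proofs}\label{Proofs}
Put $U_t=\overline F(X_t)$. These variables are uniform on $(0,1)$. Since $F$ is continuous, almost surely $X_t>u$ is equivalent to $U_t<\overline F(u)$ for all $t$ and $u$. We therefore label a threshold by its level $x=\overline F(u)$ and write $Y_i(x)$ and $N(x)=\#\{t\le n:U_t<x\}$. In the upper bounds we may assume that $n$ exceeds a constant depending on $\beta$, $a$ and $C$.

\subsection{Auxiliary lemmas and proof of Proposition \ref{P1}}
The first two lemmas are simple variants of the Fuk--Nagaev inequality and of the maximal inequality for empirical distribution functions in Rio (2017, Chapters 6 and 7).

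\begin{lemma}\label{Ldev}
Let $\xi_1,\dots,\xi_m$ take values in $[0,S]$, and let $\xi_i$ be a function of $(X_t,t\in B_i)$ for a finite set $B_i$. Suppose that $\min B_i-\max B_j\ge g$ whenever $j\le i-2$, and that $\sum_i\Var\xi_i\le\sigma^2$. Then, for $\lambda>0$,
\[
P\Big\{\Big|\sum_i(\xi_i-E\xi_i)\Big|>\lambda\Big\}\le128\Big(\frac{\sigma^2}{\lambda^2}+\frac{mS\alpha(g)}{\lambda}\Big).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the sum of $\zeta_i=\xi_i-E\xi_i$ over the indices of one parity. Let $\varphi$ and $\varphi_i$ be the characteristic functions of $Z$ and $\zeta_i$. Split off the factors $\exp(\mathrm{i}t\zeta_i)$ one at a time. Subtracting $1$ from such a factor does not change a covariance and leaves a variable bounded by $|t|S$. So Lemma \ref{Lcov} gives $|\varphi(t)-\prod\varphi_i(t)|\le16mS\alpha(g)|t|$. Also $|1-\prod\varphi_i(t)|\le\sum|1-\varphi_i(t)|\le\sigma^2t^2/2$. By the truncation inequality for characteristic functions,
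\[
P\{|Z|>2/\tau\}\le\frac1\tau\int_{-\tau}^\tau|1-\varphi(t)|\,dt\le\frac{\sigma^2\tau^2}3+16mS\alpha(g)\tau.
\]
Take $\tau=4/\lambda$ and add the bounds for the two parities.
\end{proof}

For $q\in(0,1]$ and $1\le S\le n$ put $\Gamma(q,S)=q+\sum_{s=1}^S\min\{q,\alpha(s)\}$. By (\ref{mix}),
\begin{equation}\label{Gam}
\Gamma(q,S)\le Kq^{1-1/a}\ \mbox{ if }a>1,\qquad \Gamma(q,S)\le KLS^{1-a}\ \mbox{ if }a\le1.
\end{equation}

\begin{lemma}\label{Lmax}
We have $E\sup_{x\le q}\big(\sum_{t=1}^S(\Ii\{U_t<x\}-x)\big)^2\le KL^2S\,\Gamma(q,S)$.
\end{lemma}

\begin{proof}
Put $\nu(I)=\sum_{t\le S}(\Ii\{U_t\in I\}-|I|)$. For $0\le j\le J=\lceil\log_2n\rceil$ let $\mathcal I_j$ be the partition of $[0,q)$ into $2^j$ equal intervals. If $x$ is a multiple of $q2^{-J}$, then $[0,x)$ is a disjoint union of at most one interval from each $\mathcal I_j$. By monotonicity, the other values of $x$ add at most $Sq2^{-J}\le q$ to $|\nu([0,x))|$. Hence
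\[
\sup_{x\le q}\nu([0,x))^2\le2(J+1)\sum_{j=0}^J\sum_{I\in\mathcal I_j}\nu(I)^2+2q^2.
\]
The sum $\sum_{I\in\mathcal I_j}E\nu(I)^2$ is the average of $\Var\sum_{t\le S}f(U_t)$ over all functions $f=\sum_{I\in\mathcal I_j}\pm\Ii_I$. For each such $f$ we have $\Var f(U_t)\le q$. The covariance at lag $s\ge1$ is at most $\min\{q,4\alpha(s)\}$ in absolute value. The sum is thus at most $8S\,\Gamma(q,S)$.
\end{proof}

The next lemma is the main step. Part (i) holds even at thresholds where the class permits a variance much larger than $\delta^2$.

\begin{lemma}\label{Lkey}
Let $P\in\cP(\beta,a,C)$ and $0<\delta\le L^{-8}$. Let the integer $b\ge1$ satisfy
\begin{equation}\label{bcond}
b\le\delta^2n,\qquad b\le\delta n^{a/(1+a)}.
\end{equation}
\begin{enumerate}
\item[(i)] $P\big\{D_n(b,\delta)\le L^3\delta,\ |\hth_n(b)-\theta|>K(b^{-\beta}+L^6\delta)\big\}\le KL^{-3}$.
\item[(ii)] If also $b^{1+1/a}\le\delta^2n$, then $P\{D_n(b,\delta)>L^3\delta\}\le KL^{-3}$.
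\end{enumerate}
\end{lemma}

\begin{proof}
Call an event likely if its complement has probability at most $KL^{-3}$. By (\ref{bcond}) we have $2S\ge n^{1/(1+a)}$, so that
\begin{equation}\label{Sbig}
n\alpha(S)\le KS,\qquad nS^{1-a}\le KS^2.
\end{equation}
Put $Z(x)=\sum_{i\le m}(Y_i(x)-Sx)$. It differs from $N(x)-nx$ by at most $S\le\delta n/b$.

\emph{Step 1: the range of the maximum in (\ref{disc}).} Let $q=\min(1,2/b)$ and fix $x\le q$. Then $m\Var Y_1(x)\le mS^2x\le2\delta(n/b)^2$. Lemma \ref{Ldev} with $g=S$ and $\lambda=n/(4b)$, together with (\ref{Sbig}), gives
\[
P\{|N(x)-nx|>n/(2b)\}\le K\delta.
\]
Apply this to $x=2p=1/(4b)$ and, if $b>2$, to $x=q$. It is thus likely that the levels entering (\ref{disc}) include all $x\le2p$ and are all at most $q$.

\emph{Step 2: proof of (ii).} On the event of Step 1,
\[
(n/b)^2D_n^2(b,\delta)\le\sum_{i\le m}\sup_{x\le q}(Y_i(x)-Sx)^2.
\]
By Lemma \ref{Lmax} the right-hand side has mean at most $KL^2n\Gamma(q,S)$. If $a>1$, then $n\Gamma(q,S)\le Knb^{1/a-1}\le K(\delta n/b)^2$ by (\ref{Gam}) and the assumption of (ii). If $a\le1$, then $n\Gamma(q,S)\le KLS^2\le KL(\delta n/b)^2$ by (\ref{Gam}) and (\ref{Sbig}). Markov's inequality proves (ii).

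\emph{Step 3: the discrepancy bounds the variance.} Fix $x\le2p$ and let $\sigma^2=m\Var Y_1(x)$. The variables $(Y_i(x)-Sx)^2/S$ lie in $[0,S]$, and their variances sum to at most $\sigma^2$. Apply Lemma \ref{Ldev} with $\lambda=L^3(\sigma+S)$ to the $Y_i(x)$ and to these variables. By (\ref{Sbig}) it is likely that
\[
|Z(x)|\le L^3(\sigma+S),\qquad\sum_{i\le m}(Y_i(x)-Sx)^2\ge\sigma^2-L^3S(\sigma+S).
\]
Suppose that this event and that of Step 1 occur. Note that $m\ge L^8-1$. If $\sigma\ge8L^3S$, then
\[
(n/b)^2D_n^2(b,\delta)\ge\sum_{i\le m}(Y_i(x)-Sx)^2-\frac{Z(x)^2}m
\ge\sigma^2\Big(1-\frac14-\frac{4L^6}m\Big)\ge\frac{\sigma^2}4.
\]
In all cases, therefore, $\sigma\le\max\{8L^3S,\,2nD_n(b,\delta)/b\}$. So it is likely that
\begin{equation}\label{cert}
D_n(b,\delta)\le L^3\delta\quad\mbox{implies}\quad|N(x)-nx|\le10L^6\delta n/b.
\end{equation}

\emph{Step 4: windows without exceedances.} For $s\in\{b,2b\}$ let $I_t(x)$ be the indicator of $\min(U_t,\dots,U_{t+s-1})\ge x$, and put
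\[
V_s(x)=EI_1(x),\qquad\widehat V_s(x)=\frac1n\sum_{t=1}^{n-s+1}I_t(x).
\]
Fix $x$ and sum the $I_t(x)$ over blocks of length $S'=\lfloor\delta n\rfloor$, the last block being possibly shorter. We have $S'\ge\max(S,4b)$. Hence Lemma \ref{Ldev} applies with $g=\lceil S'/2\rceil$, and $n\alpha(g)\le KS'$. The second bound of (\ref{Sbig}) also holds for $S'$. Together with (\ref{Gam}) and (\ref{bcond}), this shows that the block variances sum to at most $2n(2b+\Gamma(1,S'))\le KL(\delta n)^2$. Since $|E\widehat V_s(x)-V_s(x)|\le2b/n\le\delta$, it is likely that
\begin{equation}\label{void}
|\widehat V_s(x)-V_s(x)|\le2L^3\delta.
\end{equation}

\emph{Step 5: proof of (i).} Let $x_\pm=p\pm11L^6\delta/b$. These are deterministic points of $(0,2p]$. Suppose that (\ref{cert}) and (\ref{void}) hold at both of them and that $D_n(b,\delta)\le L^3\delta$. Then $N(x_-)\le k<N(x_+)$. So the level $\widehat p=\overline F(X_{n-k,n})$ lies in $[x_-,x_+]$. The function $\widehat V_s$ is monotone, and $|V_s(x)-V_s(p)|\le s|x-p|$. Therefore
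\[
\Big|\frac1n\sum_i(T_i-s)_+-V_s(p)\Big|=|\widehat V_s(\widehat p)-V_s(p)|\le24L^6\delta,\qquad s\in\{b,2b\}.
\]
We have $V_s(p)\ge1-2bp=3/4$. By (\ref{bias}), the ratio $V_{2b}(p)/V_b(p)$ is within $2Cb^{-\beta}$ of $(1-p)^{\theta b}$, and both numbers lie in $[3/4,1]$. Take logarithms and divide by $b|\ln(1-p)|\ge1/8$. This gives $|\hth_n(b)-\theta|\le K(b^{-\beta}+L^6\delta)$, since the truncation at $1$ can only reduce the error.
\end{proof}

To prove Proposition \ref{P1}, take $\delta=n^{-\rho^*}$. The inequality $\rho^*\le\rv$ gives $b^{1+1/a}\le\delta^2n$, and $\rho^*\le\rh$ gives $b\le\delta n^{a/(1+a)}$. Both parts of Lemma \ref{Lkey} apply, and $b^{-\beta}\le2^\beta\delta$. \qed

\subsection{Proof of Theorem \ref{T2}}
Since $0<\rho<1/2$, for large $n$ there is a grid point $\delta_*\in[n^{-\rho},2n^{-\rho})$. Let $\delta=n^{-r}\ge\delta_*$ be a grid point, so that $r\le\rho$. By (\ref{hcond}) and $h(r)\le1-2r$, every $b\le n^{h(r)}$ satisfies (\ref{bcond}). Let $b_0(\delta)$ be the largest power of two not exceeding $n^{r/\beta}$. Then $b_0(\delta)\le n^{h(r)}$ by (\ref{hcond}). Also $b_0(\delta)^{1+1/a}\le\delta^2n$, because $r\le\rv(\beta,a)$.

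There are $O(L^2)$ pairs $(b,\delta)$. By Lemma \ref{Lkey}, with probability $1-O(1/L)$ the following two statements hold for all grid points $\delta\ge\delta_*$. First, $b_0(\delta)$ solves (\ref{ineq}). Second, every solution $b$ considered in Step 2 of the algorithm has error at most $K(b^{-\beta}+L^6\delta)$. On this event $b(\delta)\ge b_0(\delta)$, and so for large $n$
\[
|\hth_n(b(\delta))-\theta|\le K(2^\beta\delta+L^6\delta)\le L^7\delta\qquad\mbox{for all grid points }\delta\ge\delta_*.
\]
Hence $\delta_*$ passes the test in Step 3, and $\widehat\delta\le\delta_*$. The same test gives $|\hth_n^{\,h}-\hth_n(b(\delta_*))|\le2L^7\delta_*$. Thus $|\hth_n^{\,h}-\theta|\le3L^7\delta_*\le6L^7n^{-\rho}$. \qed

\subsection{Proof of Lemma \ref{Lstorm}}
Stationarity is clear. A storm of duration $\ell$ meets $\{1,\dots,b\}$ for $b+\ell-1$ starting points. Hence
\[
P\{M_b\le1/v\}=\exp\{-(b-1)v-\Lambda(v)\},\qquad F(1/v)=e^{-\Lambda(v)}.
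\]
So $F$ is continuous, and $\Lambda(v)/v\to\mu_0$ gives $\theta=1/\mu_0$. Since $\Lambda(v)\ge v$, the difference in (\ref{bias}) at $u=1/v$ is at most
\[
e^{-bv}\,|e^{-bv}-e^{-\theta b\Lambda(v)}|\le be^{-bv}|\Lambda(v)-\mu_0v|\le C_1b^{-\beta}\sup_{y>0}y^{1+\beta}e^{-y}.
\]
The variables $X_t$, $t\le0$, depend only on the storms that start at times $\le0$. Deleting these storms makes $(X_t,t\ge s)$ independent of the past. The deletion changes $(X_t,t\ge s)$ only if some storm covers both $0$ and $s$. So $\alpha(s)$ is at most the expected number of such storms, which is the right-hand side of (\ref{stormmix}). \qed

\subsection{Proof of Theorem \ref{T1}}
\emph{Sufficiency.} Assume (\ref{I}) and (\ref{II}), and put
\[
h(r)=\sup\{r/\beta':\ (\beta',a')\in\Omega,\ \rho(\beta',a')\ge r\},\qquad\sup\emptyset=0.
\]
By (\ref{I}), each point in this supremum satisfies $2r+r/\beta'\le1$. So $h(r)\le1-2r$. Now let $(\beta,a)\in\Omega$ and $r\le\rho(\beta,a)$. Clearly $h(r)\ge r/\beta$. For each point in the supremum, (\ref{II}) gives $r\le\rh(\beta',a)$, that is, $r/\beta'\le a/(1+a)-r$. Thus (\ref{hcond}) holds, and Theorem \ref{T2} applies.

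\medskip
\emph{Necessity of (\ref{I}).} Let $r>\rv(\beta,a)$ and put
\[
\delta=n^{-r},\qquad p=\delta^{1/\beta},\qquad d=\lfloor p^{-1/a}\rfloor,\qquad\eta=\frac1{2(d-1)}.
\]
We take two storm models. In both, the duration for $v>p$ is $1$ or $2$ with equal probabilities. For $v\le p$ it is $1$ or $d$. The value $d$ has probability $\eta$ in the first model and $\eta(1-2\delta)$ in the second.

In the first model $\mu\equiv3/2$. In the second, $\mu_0=3/2-\delta$ and $\Lambda(v)-\mu_0v=\delta(v-p)_+\le v^{1+\beta}$. In both, (\ref{stormmix}) gives $\alpha(s)\le p\Ii\{s<d\}\le s^{-a}$ for $s\ge2$. So both lie in $\cP(\beta,a,C)$ with $C$ free of $n$. Their extremal indices differ by at least $4\delta/9$.

The sample is a function of the storms that start in $(-d,n]$. Their positions have the same law in both models. On average $(n+d)p$ of them have $v\le p$. Each such duration contributes at most $(2\delta\eta)^2/(\eta(1-\eta))\le8\delta^2\eta$ to the Kullback--Leibler divergence. The total is $O(n\delta^2p^{1+1/a}+\delta^2)$, and this tends to zero because $r>\rv(\beta,a)$. By Lemma \ref{Ltwo}, an attainable $\rho$ satisfies $\rho(\beta,a)\le r$. This proves (\ref{I}).

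\medskip
\emph{Necessity of (\ref{II}).} Call a storm model \emph{simple} if its durations are bounded and if, for all sufficiently small $v$, $\pi_v$ equals one law $\pi$ with $\pi(1)>0$ and $\pi(2)>0$. We prove slightly more than is needed here, for later use.

\begin{lemma}\label{Ltwin}
Let $P$ be a simple model with extremal index $\theta$, let $\beta,a,\beta',a'>0$ and let $r>\rh(\beta,a')$. Put $\delta=n^{-r}$ and $p=\delta^{1/\beta}$. There are a constant $C$ and, for all large $n$, simple models $P_n\in\cP(\beta,a,C)$ and $P_n'\in\cP(\beta',a',C)$ with the following properties. They have the same $\pi_v$ as $P$ for $v>p$. Their extremal indices satisfy $\theta_n'=\theta$ and $\theta^2\delta\le\theta_n-\theta\le\delta$. Finally, $d_n(P_n,P_n')\to0$.
\end{lemma}

\begin{proof}
Put $d=\lfloor(p\delta)^{-1/a'}\rfloor$ and $\eta=\delta/(d-1)$. We change $\pi_v$ only for $v\le p$. To obtain $P_n$ from $P$, move probability $\delta$ from duration $2$ to duration $1$. To obtain $P_n'$ from $P_n$, move probability $\eta$ from duration $1$ to duration $d$. The first move lowers $\mu(v)$ by $\delta$, and the second restores it. This gives the statements on $\theta_n$ and $\theta_n'$.

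Let $\ell_0$ bound the durations of $P$. For $P$ the function $\Lambda(v)-\mu_0v$ vanishes near zero and is $O(v)$. So it is $O(v^{1+\gamma})$ on $(0,\infty)$ for every $\gamma>0$. For $P_n$ the corresponding function has the additional term $\delta(v-p)_+\le v^{1+\beta}$, and $\alpha(s)=0$ for $s\ge\ell_0$. For $P_n'$ the function is the same as for $P$, and for $s\ge\ell_0$
\[
\alpha(s)\le p\eta(d-s)_+\le p\delta\,\Ii\{s<d\}\le s^{-a'}.
\]
Lemma \ref{Lstorm} now gives the two inclusions with $C$ free of $n$.

Couple $P_n$ and $P_n'$ so that they differ only in the storms whose duration was changed from $1$ to $d$. The expected number of these storms that meet $\{1,\dots,n\}$ is
\[
(n+d-1)p\eta=O\big(n(p\delta)^{1+1/a'}\big)+p\delta=O\big(n^{1-r/\rh(\beta,a')}\big)+p\delta.
\]
It bounds $d_n(P_n,P_n')$ and tends to zero.
\end{proof}

Apply Lemma \ref{Ltwin} to the model with $\pi_v(1)=\pi_v(2)=1/2$ for all $v$. By Lemma \ref{Ltwo}, no estimator has error $o(n^{-r})$ with probability tending to one on both classes. So an attainable $\rho$ satisfies $\min\{\rho(\beta,a),\rho(\beta',a')\}\le r$ for every $r>\rh(\beta,a')$. This is (\ref{II}). \qed

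\subsection{Proof of Corollary \ref{C1}}
We have
\begin{equation}\label{star}
\frac1{\rho^*(\beta,a)}=\frac{1+1/a}\beta+\max\Big\{2,\ 1+\frac1a\Big\}>2+\frac1\beta.
\end{equation}
All functions claimed to be attainable are at most $\rho^*$. So only (\ref{II}) has to be examined.

(a) The point $(\beta,a')$ is one of the two points in (\ref{II}), and $\rho^*\le\rh$.

(b) If $a_0\ge1+1/\beta_0$, then $(1+1/\beta)(1+1/a')\le2+1/\beta$ on the set in question, and (\ref{II}) follows from (\ref{star}). Otherwise take the points $(\beta_0,a)$ and $(\beta',a_0)$ and let $a,\beta'\to\infty$. The values of $1/\rho^*$ tend to $2+1/\beta_0$ and $\max\{2,1+1/a_0\}$. Both limits are smaller than $(1+1/\beta_0)(1+1/a_0)$, so (\ref{II}) fails.

(c) If $\lambda\le a_0/(1+a_0)$, then $\lambda\rho^*(\beta,a)\le\lambda/(1+1/\beta)\le\rh(\beta,a')$ for all $a'\ge a_0$. Conversely, apply (\ref{II}) to $(\beta,a)$ and $(1,a_0)$, where $\beta<\rho^*(1,a_0)$. The minimum is then taken at the first point. Letting $a\to\infty$ gives $\lambda(1+1/\beta)(1+1/a_0)\le2+1/\beta$. Now let $\beta\to0$.

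(d) By (\ref{star}), the supremum of $1+1/\beta$ over $\{\rho^*\ge c\}$ is $1/c-1$, approached as $a\to\infty$. The supremum of $1+1/a$ is $1/c$, approached as $\beta\to\infty$. So the infimum of $\rh(\beta,a')$ over pairs of points of this set is $c^2/(1-c)$, which is less than $c$. The same infimum is obtained for the set $\{\rho^*>c\}$. \qed

\subsection{Proof of Theorem \ref{T3}}
(a) We may assume $r\le1$. By the proof of Corollary \ref{C1}(d), there are points $(\beta,a)$ and $(\beta',a')$ with $\rho^*>c$ at both, and a number $r'$, such that $\rh(\beta,a')<r'<r$.

We construct simple models $P^{(j)}$ and integers $N_1<n_1<N_2<n_2<\dots$. Let $P^{(0)}$ have $\pi_v(1)=\pi_v(2)=1/2$ for all $v$, and put $n_0=\delta_0=1$. Given $P^{(j-1)}$, apply Lemma \ref{Ltwin} to it with $r'$ in place of $r$, and let $C_j$ be the resulting constant. By Proposition \ref{P1} we can choose $N_j>n_{j-1}$ with the following property. For $n\ge N_j$, on each of the classes $\cP(\beta,a,C_j)$ and $\cP(\beta',a',C_j)$, the deterministic threshold of that class has error at most $n^{-c}/2$ with probability at least $1-1/j$.

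Next choose $n_j>N_j$ so large that $\delta_j=n_j^{-r'}$ and $p_j=\delta_j^{1/\beta}$ satisfy
\[
\delta_j\le\min\Big\{\frac{\delta_{j-1}}2,\ \frac1{4N_j}\Big\},\qquad p_j\le\frac1{jN_j}.
\]
By Lemmas \ref{Ltwin} and \ref{Ltwo} we may also require that, under one of the two models $P_{n_j}$ and $P'_{n_j}$, the error of $\tth_{n_j}$ exceeds $2n_j^{-r}$ with probability at least $2/5$. Let $P^{(j)}$ be this model and $\theta^{(j)}$ its extremal index. For $N_j\le n<N_{j+1}$ let $b_n$ be the choice of Proposition \ref{P1} for the class in which Lemma \ref{Ltwin} places $P^{(j)}$.

Let $P$ be the storm model that has the same $\pi_v$ as $P^{(j)}$ for $v>p_{j+1}$, for every $j$. Its mean duration $\mu$ is monotone with values in $[1,3/2]$. Let $d_j$ be the long duration of Lemma \ref{Ltwin} at stage $j$. The numbers $\delta_j=p_j^\beta$ and $p_j\delta_j\le d_j^{-a'}$ at least halve at each stage. Hence
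\[
|\Lambda(v)-\mu_0v|\le\sum_j\delta_j(v-p_j)_+\le2v^{1+\beta},\qquad
\alpha(s)\le\sum_{j:\,d_j>s}p_j\delta_j\le2s^{-a'}\quad(s\ge2).
\]
So $P\in\cP(\beta,a',C)$ for some $C$.

Let $N_j\le n<N_{j+1}$. Under $P$ and under $P^{(j)}$, the expected number of storms with $v\le p_{j+1}$ that meet $\{1,\dots,n\}$ is at most $3np_{j+1}/2$. Therefore
\[
d_n(P,P^{(j)})\le3np_{j+1}\le3/j,\qquad|\theta-\theta^{(j)}|\le2\delta_{j+1}\le1/(2n).
\]
It follows that $P\{|\hth_n(b_n)-\theta|>n^{-c}\}\le4/j$ and $P\{|\tth_{n_j}-\theta|>n_j^{-r}\}\ge2/5-3/j$.

\medskip
(b) Suppose that $\tth_n$ is consistent for every storm model with bounded durations and $\theta=1$, since otherwise there is nothing to prove. We choose integers $n_1<n_2<\dots$ recursively. Define the model $Q_j$ as follows. For $v>1/2$ the duration is $2$. For $v\in(2^{-i-1},2^{-i}]$ with $1\le i<j$, it is $n_i+1$ with probability $1/n_i$ and $1$ otherwise. For $v\le2^{-j}$ it is $1$. This model has extremal index $1$. So there is $n_j>n_{j-1}$ with $Q_j\{\tth_{n_j}>3/4\}\ge1-1/j$.

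Let $Q$ be the model that uses the above two-point laws for all $i\ge1$. Then $\mu\equiv2$, so $\theta=1/2$. By (\ref{stormmix}), $\alpha(s)\le\sum_{i:\,n_i\ge s}2^{-i}$ for $s\ge2$, and this tends to zero. Under the natural coupling, $Q$ and $Q_j$ differ only in the long storms with $v\le2^{-j}$. Hence
\[
d_{n_j}(Q,Q_j)\le\sum_{i\ge j}2^{-i-1}\,\frac{n_j+n_i}{n_i}\le2^{1-j}.
\]
Thus $Q\{\tth_{n_j}>3/4\}\to1$, although $\theta=1/2$. \qed

\subsection{Proof of Theorem \ref{T4}}
The rule estimates risks on short subsamples, as in Hall (1990). It runs through a countable list of refutable hypotheses, as in Dembo and Peres (1994).

Enumerate all triples $(x_i,r_i,A_i)$ of positive rationals with $x_i<1$ and $r_i<1$. Put $W_{i,n}=\hth_n(\lfloor n^{x_i}\rfloor)$. Call the index $i$ \emph{true} for $P$ if
\[
\psi_i(m):=E\min\{1,\ m^{r_i}|W_{i,m}-\theta|\}\le A_i/\ln m\qquad\mbox{for all }m\ge2.
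\]
Fix $P\in\cP(\beta,a,C)$ and $\varepsilon>0$. The classes grow when $\beta$ and $a$ decrease, and $\rho^*$ is continuous and takes rational values at rational points. Applying Proposition \ref{P1} to slightly smaller rational $\beta$ and $a$, we find a true index $i_0$ with $r_{i_0}>\rho^*(\beta,a)-\varepsilon$.

We now test each index. Take the pilot estimate $\overline\theta_n=\hth_n(\lceil L\rceil)$. By Lemma \ref{Lkey} with $\delta=L^{-8}$, its error is $O_P(L^{-\beta}+L^{-2})$. Put $J_n=\ln L$. For $2\le m\le J_n$ compute $W_{i,m}$ on each of the $\lfloor n/m\rfloor$ disjoint blocks of length $m$. Let $\widehat\psi_i(m)$ be the average of $\min\{1,m^{r_i}|W_{i,m}-\overline\theta_n|\}$ over these blocks.

Replacing $\overline\theta_n$ by $\theta$ changes this average by at most $J_n|\overline\theta_n-\theta|$. After the replacement the average has mean $\psi_i(m)$. By Lemma \ref{Lcov} its variance is at most $K(J_n/n)^{\min(a,1/2)}$. Chebyshev's inequality gives, for each fixed $i$,
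\[
\max_{2\le m\le J_n}|\widehat\psi_i(m)-\psi_i(m)|=o_P(1/J_n).
\]
Reject $i$ if $\widehat\psi_i(m)>A_i/\ln m+1/J_n$ for some $2\le m\le J_n$. A fixed true index is rejected with probability tending to zero. A fixed false index violates its inequality at some fixed $m$, so it is rejected with probability tending to one.

Let $I_i=[W_{i,n}-n^{-r_i},\,W_{i,n}+n^{-r_i}]$. For a true $i$ we have $P\{\theta\notin I_i\}\le\psi_i(n)\to0$. Go through $i=1,\dots,n$ in order. Keep $i$ if it is not rejected and $I_i$ meets every interval kept earlier. Let $\widehat\imath$ be the first kept index with the largest $r_i$, and put $\widehat b_n=\lfloor n^{x_{\widehat\imath}}\rfloor$. If no index is kept, put $\widehat b_n=1$.

With probability tending to one, all tests for $i\le i_0$ are correct and the intervals of all true $i\le i_0$ contain $\theta$. Then $i_0$ is kept, so $r_{\widehat\imath}\ge r_{i_0}$. The kept intervals meet pairwise, and hence $|W_{\widehat\imath,n}-\theta|\le3n^{-r_{i_0}}$. This proves the theorem. \qed

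\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Bahadur, R.R., Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\item Belzile, L.R., Davison, A.C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.
\item Berghaus, B., B\"ucher, A. (2018). Weak convergence of a pseudo maximum likelihood estimator for the extremal index. \emph{Ann. Statist.} 46, 2307--2335.
\item Boucheron, S., Thomas, M. (2015). Tail index estimation, concentration and adaptivity. \emph{Electron. J. Stat.} 9, 2751--2792.
\item Carpentier, A., Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25, 1133--1144.
\item Dembo, A., Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22, 106--117.
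\item Drees, H. (2011). Bias correction for estimators of the extremal index. arXiv:1107.0935.
\item Drees, H., Kaufmann, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. \emph{Stochastic Process. Appl.} 75, 149--172.
\item Ferro, C.A.T., Segers, J. (2003). Inference for clusters of extreme values. \emph{J. R. Stat. Soc. B} 65, 545--556.
\item Fukutome, S., Liniger, M.A., S\"uveges, M. (2015). Automatic threshold and run parameter selection: a climatology for extreme hourly precipitation in Switzerland. \emph{Theor. Appl. Climatol.} 120, 403--416.
\item Hall, P. (1990). Using the bootstrap to estimate mean squared error and select smoothing parameter in nonparametric problems. \emph{J. Multivariate Anal.} 32, 177--203.
\item Ibragimov, I.A., Linnik, Yu.V. (1971). \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.
\item Kiefer, J. (1959). $K$-sample analogues of the Kolmogorov--Smirnov and Cram\'er--v.~Mises tests. \emph{Ann. Math. Statist.} 30, 420--447.
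\item Leadbetter, M.R., Lindgren, G., Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.
\item Lederer, J., Sabourin, A., Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.
\item Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item Liu, H., Gao, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. \emph{Electron. J. Stat.} 13; arXiv:1712.07801.
\item Markovich, N.M., Rodionov, I.V. (2020). Threshold selection for extremal index estimation. arXiv:2009.02318.
\item Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\item Robert, C.Y., Segers, J., Ferro, C.A.T. (2009). A sliding blocks estimator for the extremal index. \emph{Electron. J. Stat.} 3, 993--1020.
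\item Schlather, M. (2002). Models for stationary max-stable random fields. \emph{Extremes} 5, 33--44.
\item Smith, R.L. (1988). A counterexample concerning the extremal index. \emph{Adv. Appl. Probab.} 20, 681--683.
\item S\"uveges, M., Davison, A.C. (2010). Model misspecification in peaks over threshold analysis. \emph{Ann. Appl. Stat.} 4, 203--221.
\item Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{list}
\end{document}
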